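# Honest inference for functional regression with stationary Gaussian regressor, and Krein's extension problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationarity of the regressor has been proposed as a way to know the eigenvectors of its covariance operator, and so to test linear hypotheses about the regression function $f$. We study what stationarity provides when periodicity is not assumed. The regressor is a fully observed stationary Gaussian process on an interval, the errors are normal, and the hypothesis prescribes $\langle f,\phi\rangle$. A procedure is honest if it is valid for all continuous stationary covariances and all square integrable $f$. Let $\phi$ be neither even nor odd about the midpoint of the interval. Then an honest test with power above its level at a covariance function $K$ exists, for some sample size, if and only if $\phi$ is in the reproducing kernel Hilbert space of $K$ and $K$ has a unique positive definite extension to the real line. In that case honest confidence intervals, constructed for the given $K$, attain the information bound at $K$. At the Ornstein–Uhlenbeck and all other Matérn covariances, no honest test has power above its level, for any $\phi\ne0$ and any sample size.

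*AMS subject classifications:* Primary 62G10, 62G15; secondary 60G10, 42A82.

*Keywords and phrases:* Functional regression, stationary regressor, linear hypotheses, honest confidence intervals, positive definite extension.

## 1. Introduction

The regression of a real response on a random curve is one of the basic models in Ramsay and Silverman [14]. Hall and Horowitz [5] give rates for estimating the regression function $f$, Cardot et al. [1] give limit distributions, and Hilgert et al. [6] give minimax tests of $f=0$. Much of the difficulty comes from the unknown eigenvectors of the covariance operator. Johannes [8] proposes to remove it by taking the regressor stationary and working in the trigonometric basis. This leads Ruymgaart et al. [15] to a model with known eigenvectors. They obtain asymptotic tests for the hypothesis that $f$ is in the span of finitely many of these vectors.

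The trigonometric basis, however, diagonalizes a stationary covariance only if that covariance is periodic (Remark 2.1). The question behind [15] therefore remains: does stationarity itself make linear hypotheses testable?

One expects that some structure is needed. Following Shah and Peters [17], Lundborg et al. [12] prove that a test of conditional independence for Gaussian functional data cannot have power above its size. Their null distributions may have arbitrary cross-covariances, a freedom that stationarity removes. The results of Gleser and Hwang [4] and Dufour [2] on nearly unidentified models do not decide the question either. They force valid intervals to be unbounded with positive probability, but that probability may tend to zero at each identified parameter.

We answer the question for Gaussian regressors, normal errors and a single restriction $\langle f,\phi\rangle=\theta$. The level must hold for all continuous stationary covariances and all $f$, with no bound on $\|f\|$. The answer depends on whether the true covariance function $K$ is *determinate* in the sense of Krein [11], that is, has only one positive definite extension to the real line.

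* Suppose $K$ is determinate, as periodic and analytic covariances are. Then a single curve can certify that the regressor has independent coordinates in a fixed system, so that only their variances are unknown. For each nonzero $\phi$ in the reproducing kernel Hilbert space of $K$, this yields intervals that are valid for all stationary Gaussian regressors and efficient at $K$ (Theorem 6.2). The construction depends on $K$, and it needs no smoothness of $f$.
* Suppose $K$ is indeterminate and $\phi$ is neither even nor odd. Then every valid test has power at most its level at $K$, even a test designed for $K$ (Theorem 6.3). For covariances of Matérn type this holds for all $\phi\neq0$. It is enough that the test be valid for covariances which are uniformly close to $K$ and define equivalent Gaussian measures.

For the Ornstein–Uhlenbeck process the second statement has a simple explanation. Subtracting $\sum_j c_j\cosh(z_jt)$ from $K(t)$, with large $z_j$, mainly changes the correlation between the two ends of the curve. This can make one linear functional of the curve almost degenerate, and $\langle f,\phi\rangle$ almost unidentified. If there are more terms than curves, and if the coefficients and the scale of the $z_j$ are random, the sample does not reveal the change. The main work is to find such modifications for every indeterminate $K$.

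Section 2 contains the model and notation, and Section 3 the facts we need about positive definite extensions. The coordinates for a determinate regressor are constructed in Section 4. Section 5 deals with the modifications of an indeterminate covariance. The statistical conclusions are drawn in Section 6.

## 2. The model, the hypotheses, and some notation

Let $T=[-\frac12,\frac12]$ and $\mathbb H=L^2(T)$, over the reals. Write $\mathcal D$ for the smooth functions with compact support in the interior of $T$, and $\hat g(z)=\int g(t)e^{izt}dt$. Let $\mathcal K$ be the class of continuous even functions $K:[-1,1]\to\mathbb R$ for which $K(s-t)$ is a nonnegative definite kernel on $T$. By Krein's theorem [11], each $K\in\mathcal K$ can be written as

$$K(t)=\int e^{i\omega t}\mu(d\omega),\qquad |t|\le1,$$

with a finite even measure $\mu$, called a spectral measure of $K$. We call $K$ *determinate* if $\mu$ is unique, and *indeterminate* otherwise.

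Let $P_K$ be the centered Gaussian law on $\mathbb H$ whose covariance operator $\Sigma$ has kernel $K(s-t)$, and put

$$|g|_K^2=\langle\Sigma g,g\rangle=\int|\hat g|^2d\mu .$$

The reproducing kernel Hilbert space is denoted by $\mathbb H_K$, its inner product by $\langle\cdot,\cdot\rangle_K$, and $K_t=K(\cdot-t)$. Reflection is an isometry of $\mathbb H_K$, the set $\Sigma\mathcal D$ is dense in it, and $\langle\Sigma g,h\rangle_K=\langle g,h\rangle$. For $\phi\in\mathbb H$ we have

$$\|\phi\|_K=\sup\{\langle g,\phi\rangle:\ g\in\mathcal D,\ |g|_K\le1\},\tag{2.1}$$

which is infinite exactly when $\phi\notin\mathbb H_K$.

The data are $n$ independent copies of $(X,\eta)$, where

$$\eta=\langle X,f\rangle+\epsilon,\qquad X\sim P_K,\qquad \epsilon\sim\text{Normal}(0,v^2),\qquad \epsilon\perp\!\!\!\perp X.\tag{2.2}$$

The parameters $K\in\mathcal K$, $f\in\mathbb H$ and $v>0$ are unknown. Expectations are written $\mathbb E_{K,f}$. An unknown intercept and an unknown mean of $X$ can be removed by passing to $n-1$ orthonormal contrasts.

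For given $\phi\in\mathbb H\setminus\{0\}$, $\theta\in\mathbb R$ and $\alpha\in(0,1)$ we consider

$$H_0:\quad\langle f,\phi\rangle=\theta .$$

A test is *honest* if it rejects with probability at most $\alpha$ for all $(K,f,v)$ satisfying $H_0$. An interval is *honest* if it covers $\langle f,\phi\rangle$ with probability at least $1-\alpha$ for all $(K,f,v)$.

When $K$ and $v$ are known, the Fisher information in the direction $g$ is $|g|_K^2/v^2$. By (2.1), the information bound for the asymptotic variance of an estimator of $\langle f,\phi\rangle$ is therefore $v^2\|\phi\|_K^2$.

**Remark 2.1.** The derivative of $\Sigma1$ is $K(t+\frac12)-K(t-\frac12)$. So the constant function is an eigenfunction of $\Sigma$ only if $K$ has period one.

**Example 2.1.** If $K$ has period one, every spectral measure is carried by $2\pi\mathbb Z$, and $K$ is determinate. If $K$ is analytic near zero, as $e^{-t^2}$ is, every extension is analytic on $\mathbb R$, and $K$ is again determinate.

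**Example 2.2.** We say that $K$ is of *Matérn type* if it has a spectral density lying between two positive multiples of $(1+\omega^2)^{-a}$, for some $a>\frac12$. The restriction to $T$ of a Schwartz function $h$ then satisfies

$$\|h\|_K^2\le C\int|\hat h(\omega)|^2(1+\omega^2)^a\,d\omega,\tag{2.3}$$

where $\hat h$ is the transform over $\mathbb R$. In particular $e^t\in\mathbb H_K$, and $K$ is indeterminate by Lemma 3.2 below.

The following condition is used only in the negative results.

**Assumption 2.1.** Either $\phi$ is neither even nor odd, or $K$ is of Matérn type.

## 3. Some results from extension theory

The first two lemmas give Krein's criterion: $K$ is determinate if and only if $e^t\notin\mathbb H_K$. The material in this section is classical in substance, see [3, 11]. We prove it in the form needed later.

Put $g_0(t)=e^t$ on $T$ and $b(\omega)=(1+i\omega)/(1-i\omega)$. The function $\hat g_0$ has no real zeros, and $b$ maps $\mathbb R$ one-to-one into the unit circle. Hence any finite measure $\mu$ is determined by the numbers $\int b^j|\hat g_0|^2d\mu$, $j\in\mathbb Z$, and the functions $b^j\hat g_0$ are total in $L^2(\mu)$.

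**Lemma 3.1.** *Suppose $e^t\notin\mathbb H_K$. For each $l\in\mathbb N$ there are $g_{l,j}\in\mathbb H$, $|j|\le l$, and $r_{l,1},\dots,r_{l,2l}\in\mathbb H$ with $|r_{l,i}|_K\le4^{-l}$, such that*

$$\|\hat g_{l,j}-b^j\hat g_0\|_{L^2(\mu')}\le\sum_{i=1}^{2l}|r_{l,i}|_{K'}\tag{3.1}$$

*for every $K'\in\mathcal K$ and every spectral measure $\mu'$ of $K'$. Moreover, $K$ is determinate.*

*Proof.* A continuous functional on $(\mathbb H,|\cdot|_K)$ has the form $\langle\cdot,h\rangle$ with $h\in\mathbb H_K$. If it annihilates all $w+w'$, $w\in\mathcal D$, then $h'=h$, so $h=0$. These functions are therefore dense. By reflection, so are the $w-w'$.

Start from $g_{l,0}=g_0$. Given $g_{l,j}$ with $0\le j<l$, choose $w\in\mathcal D$ such that the residual $r=g_{l,j}-w-w'$ has $|r|_K\le4^{-l}$, and put $g_{l,j+1}=w-w'$. Then $\hat g_{l,j+1}=b(\hat g_{l,j}-\hat r)$. Since $|b|=1$, (3.1) follows by induction. For negative $j$, interchange $w+w'$ and $w-w'$.

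Taking $K'=K$ gives $\int b^j|\hat g_0|^2d\mu=\lim_l\langle\Sigma g_{l,j},g_0\rangle$ for every spectral measure $\mu$ of $K$. Thus $\mu$ is unique. □

**Lemma 3.2.** *Suppose $e^t\in\mathbb H_K$. Then $K$ is indeterminate, and it has a spectral measure $\mu$ for which the functions $e^{i\omega t}$, $t\in T$, are total in $L^2(\mu)$.*

*Proof.* The operator $D:\Sigma w\mapsto\Sigma w'=(\Sigma w)'$, $w\in\mathcal D$, is densely defined and skew-symmetric in $\mathbb H_K$. The orthogonal complements of the ranges of $I\pm D$ are the lines spanned by $e^{\pm t}$. The Cayley transform of $D$ thus has two orthogonal extensions, and $D$ has two distinct skew-adjoint extensions $\tilde D$.

For either of them let $U_s=\exp(-s\tilde D)$. The curve $y(s)=\Sigma w(\cdot-s)$ solves $y'=-Dy$ as long as $w(\cdot-s)\in\mathcal D$, so $y(s)=U_sy(0)$. Letting $w$ approach a point mass gives $U_sK_t=K_{t+s}$ whenever $t,t+s\in T$.

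Hence $K_0$ is a cyclic vector, and its spectral measure for the group $U_s$ is a spectral measure of $K$. The exponentials are total because the $K_t$ are. Finally, this measure determines all $\langle U_sK_t,K_u\rangle_K$, and hence the group. The two extensions therefore give different measures. □

We will use Beurling's gap theorem [9, Chapter VII.A]. Suppose a finite complex measure on $\mathbb R$ vanishes identically on intervals $(a_i,b_i)$ with $0<a_1<b_1<a_2<\cdots$ and $\sum_i(b_i-a_i)^2/a_i^2=\infty$. If its Fourier transform vanishes on an interval, then the measure is zero.

For $\zeta\in\mathbb C\setminus[0,\infty)$ write $\kappa_\zeta(x)=1/(x-\zeta)$.

**Lemma 3.3.** *Let $K$ be indeterminate. There are a measure $\nu$ on $[0,\infty)$ with $\int(1+x)^{-1}d\nu<\infty$ and an isometric identification*

$$\mathbb H_K=\mathbb L_0\oplus\mathbb L_1,\qquad \mathbb L_m=L^2(x^m\nu(dx)),$$

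*with the following properties.*

*(a) The summands are the even and the odd functions in $\mathbb H_K$, in some order.*

*(b) For nonreal $z$, the functions $\cos zt$ and $\sin zt$ belong to the complexified space. For some $\gamma(z)\ne0$, the one in $\mathbb L_0$ equals $\gamma(z)z\kappa_{z^2}$ and the one in $\mathbb L_1$ equals $\gamma(z)\kappa_{z^2}$.*

*(c) The support of $\nu$ has no finite accumulation point. For each $\delta>0$ it meets $[R,(1+\delta)R]$ for all large $R$.*

*Proof.* By Lemma 3.1 we have $e^{\pm t}\in\mathbb H_K$. Take $\mu$ from Lemma 3.2. Then $\mathcal Fg(t)=\int e^{i\omega t}g\,d\mu$ is unitary from $L^2(\mu)$ onto the complexification of $\mathbb H_K$. Write $e_z(t)=e^{izt}$ and $q=(\omega-i)\mathcal F^{-1}e_i$.

For $w\in\mathcal D$, the function $iw'-zw$ has transform $(\omega-z)\hat w$. Taking $z=i$ and integrating against $e_i$ gives

$$\int\hat wq\,d\mu=0,\qquad w\in\mathcal D.\tag{3.2}$$

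For any nonreal $z$, (3.2) says that $h=\mathcal F(q/(\omega-z))$ solves $h'=izh$. Thus

$$\mathcal F\Big(\frac q{\omega-z}\Big)=G(z)e_z,\qquad G(z)=\int\frac{q\,d\mu}{\omega-z},\tag{3.3}$$

and $G(z)\ne0$ because $\mathcal F$ is injective. Since $e_{-i}$ is the reflection of $e_i$, (3.3) shows that $q(-\omega)$ is a multiple of $q(\omega)$. So $q$ is even or odd. Since $e_i$ is real, $\overline{q(-\omega)}=-q(\omega)$. After multiplying $q$ by a constant we may thus assume that it is real.

In each half-plane, $G$ is a difference of Cauchy transforms of positive measures, and hence a quotient of bounded analytic functions. Therefore $\log|G|$ is integrable over bounded subsets of the plane. By (3.3),

$$\|e_z\|_K\le \frac{C(1+|z|)}{|\operatorname{Im}z|\,|G(z)|},$$

so $\log^+\|e_z\|_K$ is locally integrable as well. For complex test functions $w$, the function $\log|\hat w|$ is subharmonic, and $|\hat w(z)|\le\|\hat w\|_{L^2(\mu)}\|e_z\|_K$. Averaging over unit discs gives, for every $r$,

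$$\sup_{|z|\le r}|\hat w(z)|\le C_r\|\hat w\|_{L^2(\mu)}.$$

The $\hat w$ are dense in $L^2(\mu)$. Hence each $g\in L^2(\mu)$ agrees $\mu$-a.e. with an entire function that obeys the same bound and equals $G(z)^{-1}\int gq(\omega-z)^{-1}d\mu$ off the real line. Taking $g=1_{\{q=0\}}$ shows that $q\ne0$ a.e. Taking other indicators shows that subsets of $[-r,r]$ with positive measure have measure at least $C_r^{-2}$. Thus $\mu$ has finitely many support points in $[-r,r]$.

Let $\nu$ be the image of $q^2\mu$ under $\omega\mapsto\omega^2$. The map

$$(h_0,h_1)\mapsto q(\omega)\{h_0(\omega^2)+\omega h_1(\omega^2)\}$$

is an isometry of $\mathbb L_0\oplus\mathbb L_1$ onto the real functions in $L^2(\mu)$. Compose it with $\mathcal F$ on even functions and with $-i\mathcal F$ on odd functions. This gives (a). Property (b), with $\gamma=1/G$, follows from (3.3) and $(\omega-z)^{-1}=(z+\omega)/(\omega^2-z^2)$.

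Finally, choose $\chi\in\mathcal D$ supported in $(-\frac14,\frac14)$ with $\hat\chi\neq0$ at some atom of $\mu$. The finite measure $\hat\chi q\mu$ is nonzero. By (3.2) its Fourier transform vanishes on $[-\frac14,\frac14]$. Beurling's theorem gives the second part of (c). □

## 4. Known coordinates for a determinate regressor

A *coordinate system* is a finite or infinite sequence of vectors $p_k\in\mathbb H$ and Borel functions $Z_k:\mathbb H\to\mathbb R$. A centered Gaussian law is *diagonal* in this system if the $Z_k=Z_k(X)$ are independent centered normal variables, with variances $\sigma_k^2\ge0$, and

$$X=\sum_kZ_kp_k\qquad\text{in mean square}.$$

Known eigenvectors, as in [15], are the special case where the $p_k$ are orthonormal and $Z_k=\langle\cdot,p_k\rangle$.

**Theorem 4.1.** *Let $K$ be determinate. There are a coordinate system and a Borel set $S\subset\mathbb H$ with $P_K(S)=1$ such that $P_{K'}$ is diagonal in this system for every $K'\in\mathcal K$ with $P_{K'}(S)>0$. Under $P_K$ all $\sigma_k$ are positive, and the $\sigma_kp_k$ form an orthonormal basis of $\mathbb H_K$.*

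*Proof.* By Lemma 3.2, Lemma 3.1 applies. Let $\mu$ be the spectral measure of $K$ and $\Lambda$ its set of atoms. Consider the event

$$\sup_{l,i}2^l|\langle X,r_{l,i}\rangle|<\infty.\tag{4.1}$$

It has probability one under $P_K$, since the sum of these terms has finite mean.

Suppose that (4.1) has positive probability under $P_{K'}$. A centered normal variable with standard deviation $\sigma$ lies in $[-c,c]$ with probability at most $c/\sigma$. Hence $|r_{l,i}|_{K'}\le C2^{-l}$ for some $C$ and all $l,i$.

Choose a spectral measure $\mu'$ of $K'$, and represent the regressor as $X(t)=\int e^{i\omega t}M(d\omega)$ with the corresponding Gaussian random measure. By (3.1),

$$Y_j=\lim_l\langle X,g_{l,j}\rangle=\int b^j\hat g_0\,dM,\qquad j\in\mathbb Z,$$

almost surely and in mean square. This is a stationary Gaussian sequence. Its part with continuous spectrum is ergodic [13], and its atomic part is almost periodic. By the ergodic theorem, almost surely,

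$$\lim_{N}\frac1N\sum_{j=1}^NY_{j+h}Y_j=\int b^h|\hat g_0|^2d\mu^*,\qquad \mu^*=\mu'_c+\sum_\omega|M\{\omega\}|^2\delta_\omega,\tag{4.2}$$

where $\mu'_c$ is the continuous part of $\mu'$. The limits determine $\mu^*$, which is thus a Borel function of $X$ that does not involve $K'$.

Let $S$ be the set on which (4.1) holds, all these limits exist, and $\mu^*=\mu$ outside $\Lambda$. Then $P_K(S)=1$. At each atom of $\mu'$ we have $M\{\omega\}\ne0$ a.s. Therefore $P_{K'}(S)>0$ implies

$$\mu'=\mu\quad\text{outside }\Lambda .\tag{4.3}$$

Fix such a $K'$. For $\omega\in\Lambda$, the ergodic theorem gives

$$\hat g_0(\omega)M\{\omega\}=\lim_N\frac1N\sum_{j=1}^Nb(\omega)^{-j}Y_j\qquad\text{a.s.}$$

For positive $\omega\in\Lambda$, take $2\operatorname{Re}M\{\omega\}$ and $-2\operatorname{Im}M\{\omega\}$ as coordinates, with vectors $\cos\omega t$ and $\sin\omega t$. If $0\in\Lambda$, take also $M\{0\}$, with vector $1$.

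The contribution of these coordinates to $Y_j$ is an a.s. convergent series of independent terms. Subtracting it leaves $\int_{\Lambda^c}b^j\hat g_0\,dM$. By (4.3), the law of this sequence does not depend on $K'$. The Gram–Schmidt process turns it into independent standard normal variables $Z_k$. They span the Gaussian space of $M$ restricted to $\Lambda^c$, because the $b^j\hat g_0$ are total. Take them as the remaining coordinates, with vectors $p_k(t)=\mathbb EZ_kX(t)$, which again do not depend on $K'$. Then $P_{K'}$ is diagonal in the resulting system.

Under $P_K$ all coordinates have positive variance. Each is a mean square limit of linear functionals of $X$, so the $Z_k/\sigma_k$ form an orthonormal basis of the Gaussian space of $X$. The isometry $Z\mapsto\mathbb EZX(\cdot)$ of this space onto $\mathbb H_K$ maps them to the $\sigma_kp_k$. □

## 5. The modified covariance function

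In this section $K$ is indeterminate, and we use the identification of Lemma 3.3. With the tensor product extended complex-bilinearly, put

$$\Pi_\zeta=\zeta\,\kappa_\zeta\otimes\kappa_\zeta\ \oplus\ \kappa_\zeta\otimes\kappa_\zeta,\qquad\zeta\notin[0,\infty).$$

By Lemma 3.3(b), $\langle\Pi_{z^2}K_s,K_t\rangle_K=\gamma(z)^{-2}\cos z(s-t)$. Let $\mathcal V$ be the real span of the real and imaginary parts of the $\Pi_\zeta$. Its elements are symmetric, have finite rank, and leave $\mathbb L_0$ and $\mathbb L_1$ invariant. They are analogues of the finite rank truncated Toeplitz operators of Sarason [16].

If $A\in\mathcal V$ and $I+A$ is strictly positive, then

$$K_A(s-t)=\langle(I+A)K_s,K_t\rangle_K$$

defines an element $K_A\in\mathcal K$. By (2.1),

$$\|\phi\|_{K_A}^2=\langle(I+A)^{-1}\phi,\phi\rangle_K,\qquad\phi\in\mathbb H_K.\tag{5.1}$$

Let $W$ be the isonormal process on $\mathbb H_K$ given under $P_K$ by $W(\Sigma g)=\langle X,g\rangle$. If $A$ has nonzero eigenvalues $a_j$ with orthonormal eigenvectors $y_j$, then

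$$\frac{dP_{K_A}}{dP_K}=\prod_j(1+a_j)^{-1/2}\exp\Big\{\frac{a_jW(y_j)^2}{2(1+a_j)}\Big\}.\tag{5.2}$$

We need elements of $\mathcal V$ that tend weakly to zero, and whose lowest eigenvector can be moved in many directions.

**Lemma 5.1.** *Let $J\in\mathbb N$. There are $c,C>0$ and operators $L_0,\dots,L_J\in\mathcal V$, indexed by a sequence $R\to\infty$, with the following properties.*

*(a) Each $L_j$ has rank at most $4$ and norm at most $C$, and $L_j\to0$ in the weak operator topology.*

*(b) $L_0$ has the simple eigenvalue $-1$, and the rest of its spectrum lies above $-1+c$.*

*(c) If $y$ is a corresponding unit eigenvector, the Gram determinant of $y,L_1y,\dots,L_Jy$ is at least $c$.*

*If $K$ is of Matérn type, $y$ can be placed in either of $\mathbb L_0$ and $\mathbb L_1$.*

*Proof.* Let $c_R=\int(R+x)^{-1}d\nu$, and let $\rho_R$ be the law of $\xi=x/R$ under the probability measure $c_R^{-1}(R+x)^{-1}\nu(dx)$. Multiplication by $\{c_Rx^m(R+x)\}^{1/2}$ embeds $\mathbb L_m$ isometrically in $L^2(\rho_R)$. In these coordinates

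$$\tilde\Pi_\zeta:=c_R^{-1}\Pi_{R\zeta}=\zeta\,k^0_\zeta\otimes k^0_\zeta\ \oplus\ k^1_\zeta\otimes k^1_\zeta,\qquad k^m_\zeta(\xi)=\frac{\sqrt{\xi^m(1+\xi)}}{\xi-\zeta}.$$

The $k_\zeta^m$ are continuous on the compact interval $[0,\infty]$. We consider the weak limit points of $\rho_R$ on this interval as $R\to\infty$. They form a nonempty closed set.

Suppose that $\rho_R\to\rho$ along a sequence, and let $0<\lambda<1$. Then $\rho_{\lambda R}$ converges to the image under $\xi\mapsto\xi/\lambda$ of the normalization of

$$\frac{\lambda(1+\xi)}{\lambda+\xi}\,\rho(d\xi).$$

As $\lambda\downarrow0$ the weight decreases to the indicator of $\{0\}$. So if $\rho\{0\}>0$, the point mass at zero is also a limit point. One of the following two cases must therefore occur. In each, $R$ runs through a sequence along which $\rho_R\to\rho$.

*Case 1: some limit $\rho$ has infinite support and $\rho\{0\}=0$.* Choose either $m\in\{0,1\}$. Put $L_j=\pm\tilde\Pi_{-j-1}$, with the sign that makes it nonpositive on $\mathbb L_m$. It is then nonnegative on the other summand.

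For fixed $r$ we have $\rho_R[0,r/R]\to0$. Thus the bounded vectors $k^0_{-j-1}$ and $k^1_{-j-1}$ have vanishing norm on $\{x\le r\}$, and they tend weakly to zero. This gives (a).

The operator $L_0$ has exactly one negative eigenvalue, with eigenvector $y$ proportional to $k^m_{-1}$, and $L_jy$ is a fixed nonzero multiple of $\langle k^m_{-j-1},y\rangle k^m_{-j-1}$. The Gram matrix of $k^m_{-1},\dots,k^m_{-J-1}$ converges to their Gram matrix in $L^2(\rho)$. The latter has positive entries. It is nonsingular because a nonzero rational function has finitely many zeros. After normalizing $L_0$ we obtain (b) and (c).

*Case 2: some limit $\rho$ has finite support.* For $x>0$ outside the support put $s_m(x)=x^{1-m/2}\|k_x^m\|_{L^2(\rho)}$. Then

$$s_1(x)^2-s_0(x)^2=x\int\frac{1+\xi}{\xi-x}\,\rho(d\xi).$$

The integral is a rational function of $x$, and it is not identically zero because it is positive for $x<0$. So we can choose $x_0$ with $s_0(x_0)\ne s_1(x_0)$. Let $m^*$ be the index of the larger value. Choose further distinct points $x_1,\dots,x_J$ so close to $x_0$ that they avoid the support and

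$$\langle k^{m^*}_{x_j},k^{m^*}_{x_0}\rangle_{L^2(\rho)}>0.\tag{5.3}$$

Take disjoint compact intervals $U_j\subset(0,\infty)$ that avoid the support of $\rho$ and contain $x_j$ in their interior. Then $\varepsilon_j=\rho_R(U_j)\to0$. By Lemma 3.3(c), $\rho_R$ has atoms $\xi_j\to x_j$. Since $\xi_j$ is an atom, there is $h_j>0$ such that $\zeta_j=\xi_j+ih_j$ satisfies

$$\int_{U_j}|\xi-\zeta_j|^{-2}d\rho_R=\varepsilon_j^{1/4}.\tag{5.4}$$

This implies $h_j^2\le\varepsilon_j^{3/4}\to0$. By the Cauchy–Schwarz inequality it also implies

$$N_j^2:=\frac{\|\operatorname{Im}k^0_{\zeta_j}\|^2}{h_j^2}\ge\int_{U_j}|\xi-\zeta_j|^{-4}d\rho_R\ge\varepsilon_j^{-1/2}\to\infty .$$

Define

$$u_j^m=\frac{\operatorname{Im}k^m_{\zeta_j}}{h_jN_jx_j^{m/2}},\qquad w_j^m=\operatorname{Re}k^m_{\zeta_j}.$$

The function $u_j^m$ tends to zero uniformly outside each neighborhood of $x_j$. Hence its norm tends to one, and it tends weakly to zero in $\mathbb L_m$. By (5.4), the norm of $k_{\zeta_j}^m$ on $U_j$ tends to zero. Outside $U_j$ this function converges uniformly to $k_{x_j}^m$. Consequently

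$$\langle u_i^m,u_j^m\rangle\to\delta_{ij},\qquad\langle u_i^m,w_j^m\rangle\to0,\qquad\langle w_i^m,w_j^m\rangle\to\langle k^m_{x_i},k^m_{x_j}\rangle_{L^2(\rho)}.\tag{5.5}$$

Now put $L_j=\operatorname{Im}\tilde\Pi_{\zeta_j}/(h_jN_j)$. The term $N_j^{-1}\operatorname{Re}(k^0_{\zeta_j}\otimes k^0_{\zeta_j})$ in its expansion tends to zero in norm, so

$$L_j=\bigoplus_{m=0,1}x_j^{1-m/2}\big(u_j^m\otimes w_j^m+w_j^m\otimes u_j^m\big)+o(1)$$

in norm. This gives (a). By (5.5), the spectrum of $L_0$ consists, up to $o(1)$, of zero and the four numbers $\pm s_0(x_0),\pm s_1(x_0)$. After normalizing $L_0$ we obtain (b), with

$$y=2^{-1/2}\big(w_0^{m^*}/\|w_0^{m^*}\|-u_0^{m^*}\big)+o(1).$$

By (5.3) and (5.5), for $j\ge1$ the vector $L_jy$ is a fixed positive multiple of $u_j^{m^*}$, up to $o(1)$. This proves (c).

*Matérn type.* We show that Case 2 cannot occur, so that Case 1 applies. Fix $d\in\mathbb N$, put $r=\sqrt R$, and let $E_j(t)=e^{-jr(1/2-t)}$ for $1\le j\le d$. Extending $e^{-ju}$, $u\ge0$, to a Schwartz function and using (2.3) gives $\|E_j\|_K\le Cr^{a-1/2}$.

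Choose $\chi_i\in C_c^\infty(0,1)$ with $\int\chi_i(u)e^{-ju}du=\delta_{ij}$ and with vanishing moments up to order $\lceil a\rceil$. The functions $g_i(t)=r\chi_i(r(\frac12-t))$ satisfy $\langle g_i,E_j\rangle=\delta_{ij}$ and

$$|g_i|_K^2\le C\int|\hat\chi_i(\omega/r)|^2|\omega|^{-2a}d\omega\le C'r^{1-2a}.$$

So the normalized $E_j$ have a bounded biorthogonal system in $\mathbb H_K$, and their Gram determinant stays away from zero.

By Lemma 3.3(b), $E_j$ is a multiple of $\pm jk^0_{-j^2}\oplus k^1_{-j^2}$. For any limit $\rho$ these vectors are nonzero in $L^2(\rho)\oplus L^2(\rho)$, and they must then be linearly independent there. Since $d$ is arbitrary, $\rho$ has infinite support. □

Let $\mathcal N_\varepsilon(K)$ be the set of $K'\in\mathcal K$ such that $\sup|K'-K|<\varepsilon$, the difference $K'-K$ is a finite linear combination of complex exponentials, and $P_{K'}$ is equivalent to $P_K$. The next proof uses mixtures, as in Kraft [10] and in [12], together with the second moment method [7].

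**Theorem 5.1.** *Let $K$ be indeterminate and let Assumption 2.1 hold. For every $n$, every Borel function $\Psi:\mathbb H^n\to[0,1]$ and every $\varepsilon>0$ there is $K'\in\mathcal N_\varepsilon(K)$ with*

$$\|\phi\|_{K'}>\frac1\varepsilon,\qquad\int\Psi\,dP_{K'}^n\ge\int\Psi\,dP_K^n-\varepsilon.\tag{5.6}$$

*Proof.* If $\phi\notin\mathbb H_K$, take $K'=K$. Otherwise apply Lemma 5.1 with $J=n+1$. Being a simple eigenvector, $y$ lies in one summand $\mathbb L_m$. By Assumption 2.1 we may suppose that $\phi$ has a nonzero component in that summand. Below, inner products are those of $\mathbb H_K$, and constants do not depend on $R$ or on the number $\delta$ introduced in Step 4.

*Step 1: a random degenerate covariance.* Let $(\tau_1,\dots,\tau_J)$ be uniform on a small fixed ball about zero, $\tau_0$ uniform on $[0,1/R]$, and $s$ uniform on $[1,2]$, independently. Write $\mathsf P$ and $\mathsf E$ for this randomization, and put

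$$B=L_0+\sum_{j=1}^J\tau_jL_j+\tau_0\Pi_{-s}.$$

If the ball is small and $R$ is large, $B$ has a simple lowest eigenvalue $-\ell$ close to $-1$, with a unit eigenvector $Y\in\mathbb L_m$ close to $y$. Put $A=B/\ell$. Then $I+A$ has kernel spanned by $Y$, and the rest of its spectrum lies in a fixed interval $[c_1,C_1]$ with $0<c_1<1<C_1$. The rank of $A$ is at most $4J+6$.

*Step 2: the kernel is spread out.* Let $Y'$ be an independent copy of $Y$, and condition on $Y'$, $\tau_0$ and $s$. If $\|Y-Y'\|\le t$, the projection of $BY'$ on the orthogonal complement of $Y'$ has norm at most $Ct$. This projection is an affine function of $(\tau_1,\dots,\tau_J)$. Its linear part is bounded below, by Lemma 5.1(c) and because $Y'$ is close to $y$. Hence $\mathsf P(\|Y-Y'\|\le t)\le Ct^J$. Since $J>n$ and $1-\langle Y,Y'\rangle^2\ge\|Y-Y'\|^2/2$, we obtain

$$\mathsf E\big(1-\langle Y,Y'\rangle^2\big)^{-n/2}\le C.\tag{5.7}$$

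*Step 3: $\langle Y,\phi\rangle\ne0$ almost surely.* Fix $\tau_1,\dots,\tau_J$ and work in $\mathbb L_m$. Let $B_0$ and $Y_0$ be the values of $B$ and $Y$ at $\tau_0=0$. For nonzero $h\in\mathbb L_m$, the function $\zeta\mapsto\langle\kappa_\zeta,h\rangle$ is meromorphic and has a pole, so it is not identically zero. For all but finitely many $s$, the vector $\kappa=\kappa_{-s}$ therefore satisfies $\langle\kappa,Y_0\rangle\ne0$ and $\langle\kappa,\phi\rangle\ne0$. Fix such an $s$.

On $\mathbb L_m$, the difference $B-B_0$ is a nonzero multiple of $\tau_0\,\kappa\otimes\kappa$. Thus $\ell$ is analytic in $\tau_0$, with nonzero derivative at zero, and takes each value finitely often. If $-\ell$ is outside the finite spectrum of $B_0$, then $Y$ is proportional to $(B_0+\ell)^{-1}\kappa$. The rational function $\ell\mapsto\langle(B_0+\ell)^{-1}\kappa,\phi\rangle$ behaves like $\langle\kappa,\phi\rangle/\ell$ at infinity, so it has finitely many zeros. Hence $\langle Y,\phi\rangle=0$ for only finitely many $\tau_0$, and Fubini's theorem applies.

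*Step 4: uniform absolute continuity.* For $0<\delta<1$ put $K'=K_{(1-\delta)A}$ and $Q=\mathsf EP_{K'}^n$. By (5.2), $dP^n_{K'}/dP^n_K=\Lambda_1\Lambda_2$, where $\Lambda_1$ collects the factors belonging to $Y$. For fixed $A$, the two factors are independent under $P_K^n$ and have mean one. Choose $p>1$ with $p(1-1/C_1)<1$. The bounds in Step 1 give $\int\Lambda_2^p\,dP_K^n\le C$. A bivariate normal integral and (5.7) give

$$\int(\mathsf E\Lambda_1)^2dP_K^n=\mathsf E\big(1-(1-\delta)^2\langle Y,Y'\rangle^2\big)^{-n/2}\le C .$$

Let $0\le F\le1$. Apply Hölder's inequality under $\Lambda_1P_K^n$, then Jensen's inequality, and then the Cauchy–Schwarz inequality. This yields

$$\int F\,dQ\le C\,\mathsf E\Big(\int F\Lambda_1\,dP_K^n\Big)^{1-1/p}\le C'\Big(\int F\,dP_K^n\Big)^{(1-1/p)/2}.\tag{5.8}$$

*Step 5: conclusion.* The set $\{K_t:t\in T\}$ is compact in $\mathbb H_K$. By Lemma 5.1(a), $\sup|K'-K|\to0$ as $R\to\infty$, uniformly in $\delta$ and in the randomization. Hence $\int F\,dQ\to\int F\,dP_K^n$, uniformly in $\delta$, for every $[0,1]$-valued continuous function $F$ of finitely many linear functionals of the sample. Such functions approximate $\Psi$ in $L^1(P_K^n)$. Applying (5.8) to $|\Psi-F|$ extends the convergence to $\Psi$.

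Fix $R$ so large that, for all $\delta$, every realization of $K'$ is in $\mathcal N_\varepsilon(K)$ and $\int\Psi\,dQ>\int\Psi\,dP_K^n-\varepsilon/2$. By (5.1),

$$\|\phi\|_{K'}^2\ge\langle Y,\phi\rangle^2/\delta .$$

By Step 3 we can choose $\delta$ so small that $\mathsf P(\|\phi\|_{K'}\le1/\varepsilon)<\varepsilon/2$. Some realization of $K'$ then satisfies (5.6). □

## 6. Tests and intervals for the regression function

### 6.1. The determinate case

We first treat an arbitrary coordinate system with unknown variances. This includes the Gaussian model with known eigenvectors. The leading coordinates are fitted by least squares. The remaining ones are estimated one at a time, as in [8, 15], but without regularization. Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Theorem 6.1.** *Fix a coordinate system, and let $\phi=\sum_kd_kp_k\ne0$, the series converging in $\mathbb H$. There are intervals $I_n=[\hat\theta-h_n,\hat\theta+h_n]$, with $h_n\le\infty$, that cover $\langle f,\phi\rangle$ with probability at least $1-\alpha$ for all $n$, $f$, $v$ and every law of $X$ that is diagonal in the system.*

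*If all $\sigma_k>0$ and $V=\sum_kd_k^2/\sigma_k^2<\infty$, then along any convergent sequence of regression functions $f_n$,*

$$\sqrt n\big(\hat\theta-\langle f_n,\phi\rangle\big)\xrightarrow{d}\text{Normal}(0,v^2V),\qquad\sqrt n\,h_n\xrightarrow{P}z_{\alpha/2}\,v\sqrt V.\tag{6.1}$$

*Proof.* Take $I_n=\mathbb R$ if $n<10$ or if some observed coordinate is zero. We may then assume that all $\sigma_k>0$. With $\beta_k=\langle f,p_k\rangle$ we have $\eta=\sum_k\beta_kZ_k+\epsilon$.

Set three observations aside. From the other $N=n-3$ form the vectors $\mathbf Z_k,\boldsymbol\eta\in\mathbb R^N$. Let $m$ be the smaller of $\lfloor\sqrt N\rfloor$ and the number of coordinates. Split $\langle f,\phi\rangle=\sum_kd_k\beta_k$ into the part $\theta_1$ with $k\le m$ and the rest $\theta_2$. Put

$$\hat\sigma_k^2=\frac{|\mathbf Z_k|^2}N,\quad \tau^2=\sum_{k>m}\frac{d_k^2}{\sigma_k^2},\quad\hat\tau^2=\sum_{k>m}\frac{d_k^2}{\hat\sigma_k^2},\quad s^2=\mathbb E\eta^2,\quad\hat s^2=\frac{|\boldsymbol\eta|^2}N .$$

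If $\tau<\infty$, then $\tau^4\le\hat\tau^2\sum_{k>m}d_k^2\hat\sigma_k^2/\sigma_k^4$, and the last sum has mean $\tau^2$. Also $\mathbb E(s^2/\hat s^2)\le3$. For $\delta\in(0,1)$, Markov's inequality gives

$$\mathbb P(\tau^2>\hat\tau^2/\delta)\le\delta,\qquad\mathbb P(s^2>3\hat s^2/\delta)\le\delta.\tag{6.2}$$

Applied to partial sums, the first bound shows that $\tau=\infty$ implies $\hat\tau=\infty$ a.s. We take $I_n=\mathbb R$ when $\hat\tau=\infty$, and may now assume $\tau<\infty$.

Let $\hat\beta_k=\mathbf Z_k^\top\boldsymbol\eta/|\mathbf Z_k|^2$ and $\hat\theta_2=\sum_{k>m}d_k\hat\beta_k$. The series converges a.s., because the vectors $d_k\mathbf Z_k/|\mathbf Z_k|^2$ are independent and centered, with summable variances. Independence and rotational invariance give, for $k\ne l$,

$$\mathbb E(\hat\beta_k-\beta_k)^2\le\frac{s^2}{(N-2)\sigma_k^2},\qquad\mathbb E(\hat\beta_k-\beta_k)(\hat\beta_l-\beta_l)=\frac{\beta_k\beta_l}N .$$

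Since $(\sum_{k>m}|d_k\beta_k|)^2\le s^2\tau^2$, Fatou's lemma yields

$$\mathbb E(\hat\theta_2-\theta_2)^2\le6s^2\tau^2/N.\tag{6.3}$$

By (6.2) and (6.3), with probability at least $1-3\delta$,

$$|\hat\theta_2-\theta_2|\le h'':=\big(18\,\hat s^2\hat\tau^2/(N\delta^3)\big)^{1/2}.$$

Let $\tilde\tau$ be the version of $\hat\tau$ computed from the three reserved observations. We use $\delta=\min(\alpha/4,\tilde\tau^{1/2}+1/n)$, which is independent of the other observations.

The regression of $\boldsymbol\eta$ on $\mathbf Z_1,\dots,\mathbf Z_m$ is an exact normal linear model, with error variance $v_m^2=v^2+\sum_{k>m}\beta_k^2\sigma_k^2$. Let $\hat\theta_1\pm h'$ be its Student interval for $\theta_1$, with error probability $\alpha-3\delta$. Then $\hat\theta=\hat\theta_1+\hat\theta_2$ and $h_n=h'+h''$ give the asserted coverage.

Now let $V<\infty$, so that $\tau\to0$. Both $\hat\tau^2$ and $\tilde\tau^2$ have mean at most $3\tau^2$, and $\tau=O_P(\tilde\tau)$ by the argument for (6.2). Hence $\delta\to0$ in probability and $\sqrt n\,h''=O_P(\tau^{1/4})\to0$. By (6.3), also $\sqrt n(\hat\theta_2-\theta_2)\to0$ in probability.

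Given $\mathbf Z_1,\dots,\mathbf Z_m$, the error $\hat\theta_1-\theta_1$ is centered normal, and its variance is distributed as $v_m^2(V-\tau^2)/\chi^2_{N-m+1}$. Since $v_m\to v$ and $m/n\to0$, (6.1) follows. □

**Theorem 6.2.** *Let $K$ be determinate and $0\ne\phi\in\mathbb H_K$. There are intervals, depending on $K$ and $\phi$, that are honest for every $n$ and satisfy (6.1) at $K$ with $V=\|\phi\|_K^2$.*

*The corresponding honest tests are consistent at $K$ against every $f$ that violates $H_0$. If $\langle f,\phi\rangle=\theta$, their power at $(K,f+g/\sqrt n)$ tends to*

$$\Phi(-z_{\alpha/2}+\Delta)+\Phi(-z_{\alpha/2}-\Delta),\qquad\Delta=\frac{\langle g,\phi\rangle}{v\|\phi\|_K}.$$

*Proof.* Take the system and the set $S$ from Theorem 4.1. Then $\phi=\sum_kd_kp_k$ in $\mathbb H_K$, hence in $\mathbb H$, and $V=\|\phi\|_K^2$ under $P_K$. Use the interval of Theorem 6.1 if $X_1\in S$, and $\mathbb R$ otherwise.

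If $P_{K'}(S)=0$, this interval is a.s. equal to $\mathbb R$. If $P_{K'}(S)>0$, then $P_{K'}$ is diagonal and Theorem 6.1 gives the coverage. The remaining statements follow from (6.1), since $P_K(S)=1$. □

### 6.2. The indeterminate case

**Theorem 6.3.** *Suppose that $K$ is indeterminate and Assumption 2.1 holds, or that $\phi\notin\mathbb H_K$. For all $n$, $f$, $v$, $\theta$ and $\varepsilon>0$, every test $\psi$ satisfies*

$$\mathbb E_{K,f}\psi\le\sup\big\{\mathbb E_{K',f'}\psi:\ K'\in\mathcal N_\varepsilon(K),\ f'-f\in\mathcal D,\ \langle f',\phi\rangle=\theta\big\},\tag{6.4}$$

*with the same $v$ on both sides. In particular, every honest test has power at most $\alpha$ at $(K,f)$. Every honest interval is unbounded with probability at least $1-\alpha$ at $(K,f)$.*

*Proof.* Let $\Psi(x_1,\dots,x_n)$ be the mean of $\psi$ when the regressors are $x_i$ and the responses are $\langle x_i,f\rangle+\epsilon_i$. Then $\mathbb E_{K',f}\psi=\int\Psi\,dP_{K'}^n$ for every $K'$.

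For $0<\varepsilon'\le\varepsilon$, choose $K'\in\mathcal N_{\varepsilon'}(K)$ satisfying (5.6) with $\varepsilon'$. If $\phi\notin\mathbb H_K$, simply take $K'=K$. By (2.1) there is $g\in\mathcal D$ with $\langle g,\phi\rangle=1$ and $|g|_{K'}\le\varepsilon'$. Then

$$f'=f+(\theta-\langle f,\phi\rangle)g$$

satisfies $H_0$. The Kullback–Leibler divergence between the laws of the sample under $(K',f)$ and $(K',f')$ equals $n|f'-f|_{K'}^2/(2v^2)$. By Pinsker's inequality,

$$\mathbb E_{K,f}\psi\le\mathbb E_{K',f}\psi+\varepsilon'\le\mathbb E_{K',f'}\psi+\varepsilon'+\frac{\sqrt n\,|\theta-\langle f,\phi\rangle|}{2v}\,\varepsilon' .$$

Letting $\varepsilon'\downarrow0$ proves (6.4).

An honest interval yields an honest test for each $\theta$. It therefore contains each positive integer with probability at least $1-\alpha$. By Fatou's lemma it contains infinitely many of them with at least this probability. □

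Theorems 6.2 and 6.3 combine into the characterization announced in the introduction.

**Theorem 6.4.** *Consider model (2.2). Let $K\in\mathcal K$, and let $\phi\in\mathbb H$ be neither even nor odd. The following are equivalent.*

*(a) For some $n$, $f$ and $v$, an honest test of $H_0$ has power greater than $\alpha$ at $(K,f)$.*

*(b) There are honest intervals that satisfy (6.1) at $K$ with $V=\|\phi\|_K^2<\infty$.*

*(c) $K$ is determinate and $\phi\in\mathbb H_K$.*

**Remark 6.1.** The conclusion of Theorem 4.1 fails for every indeterminate $K$. Otherwise the proof of Theorem 6.2, applied to $\phi=e^t$, would contradict Theorem 6.3. In this sense, stationarity supplies known coordinates exactly at the determinate covariances.

**Remark 6.2.** The null covariances in (6.4) define laws equivalent to $P_K$. They have the same sample path regularity as $K$, and their covariance operators are one-to-one whenever $\Sigma$ is. Also, $f'$ is as smooth as $f$. Qualitative assumptions of these kinds therefore do not restore power. The norm of $f'$ is not controlled, and the theorem does not exclude tests that rely on a known bound for $\|f\|$. Outside the Matérn type, we have not determined for which indeterminate $K$ it extends to every even or odd $\phi$.

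## References

[1] Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* **138** 325–361.

[2] Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* **65** 1365–1387.

[3] Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press, New York.

[4] Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* **15** 1351–1362.

[5] Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35** 70–91.

[6] Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41** 838–869.

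[7] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[8] Johannes, J. (2009). Nonparametric estimation in functional linear models with second order stationary regressors. arXiv:0901.4266.

[9] Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge Univ. Press, Cambridge.

[10] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** 125–141.

[11] Krein, M. G. (1940). Sur le problème du prolongement des fonctions hermitiennes positives et continues. *C. R. (Doklady) Acad. Sci. URSS* **26** 17–22.

[12] Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. Ser. B* **84** 1821–1850.

[13] Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyūsyū Univ. A* **4** 45–106.

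[14] Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd edn. Springer, New York.

[15] Ruymgaart, F., Wang, J. and Wei, S.-H. (2013). Some asymptotic theory for functional regression with stationary regressor. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 291–302.

[16] Sarason, D. (2007). Algebraic properties of truncated Toeplitz operators. *Oper. Matrices* **1** 491–526.

[17] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.
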